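# One affine kernel certifies Rényi differential privacy for all convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Stein discrepancies (KSDs) of escort distributions can certify Rényi differential privacy. Existing certificates of this kind concern finite-dimensional families of output distributions, with a kernel chosen to detect each parameter. Here we ask whether a kernel of finite rank can certify an infinite-dimensional family. We show that, for every exponential mechanism on $\mathbb R^d$ with convex losses, $d$ translations and one dilation suffice. If the resulting escort KSD is $\kappa\le 1/10$, then inserting or deleting a record costs at most $4\kappa$ in Rényi divergence. No smoothness, Lipschitz, Poincaré or coercivity condition is needed, and the bound does not depend on $d$. We find the best possible certificate asymptotically, including its constant, and show that the rank $d+1$ is minimal. The main tool is an entropy inequality for log-concave measures that requires no symmetry.

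## 1 Introduction

A common way to learn from sensitive records is to release one random parameter, drawn with density proportional to the exponential of minus the total loss. This is the exponential mechanism (McSherry and Talwar, 2007), and it includes posterior sampling. Rényi differential privacy (RDP; Mironov, 2017) measures how much the law of this output depends on any one record.

Guarantees for this mechanism usually require global control of a single record's loss. Gopi et al. (2022) use Lipschitz losses and strong convexity, and Bok et al. (2024) also treat Lipschitz losses on bounded domains. Zhou and Liu (2026) work with exponential moments of the loss. For linear regression, Wang (2019) relates the privacy loss of a record to its leverage score.

Wirth, Trauthwein and Reinert (2026) propose to certify RDP through a single expectation, the KSD between one output distribution and an escort of the other. They obtain identities for the Gaussian and Laplace mechanisms, and bounds for exponential families under Poincaré and coercivity assumptions. Several of their kernels have finite rank. Such kernels cannot separate general distributions, and they succeed there because only finitely many parameters vary.

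Elsewhere, too, finite-rank Stein discrepancies serve to compare moments (Liu and Wang, 2018; Srinivasan et al., 2024). The Stein-log-Sobolev inequality of Carrillo et al. (2024) does bound relative entropy by a KSD without a parametric model. It uses non-smooth kernels of infinite rank and targets with Gaussian or lighter tails, and its constant depends on the target and the dimension.

Here we ask: *can a kernel of finite rank certify privacy when the loss of a record is an arbitrary convex function?* The answer is yes. We

1. prove a dimension-free entropy inequality, and deduce that one Stein statistic controls how far a convex loss is from acting as a linear one;
2. derive an RDP certificate of rank $d+1$ for all exponential mechanisms with convex losses;
3. show that, as $\kappa\to0$, the best certificate is asymptotic to $\kappa/\log(1/\kappa)$ for insertion and to $\kappa/(\alpha\log(1/\kappa))$ for deletion, and that rank $d$ does not suffice;
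4. extend the quartic certificate of Wirth et al. (2026), and for insertions their task-aware Gaussian certificate, from linear to convex losses.

The certificate is asymptotically optimal over the whole class of convex losses. For a particular loss with known smoothness, other bounds can be smaller.

## 2 Preliminaries

**Notation and definitions.** Let $\Omega\subseteq\mathbb R^d$ be open and convex. For a dataset $\mathbf D=(z_1,\dots,z_n)$, the output distribution $P_{\mathbf D}$ has density proportional to $\exp(-V_0-\sum_i\ell_{z_i})$ on $\Omega$. The regulariser $V_0$ and the losses $\ell_z$ are finite convex functions on $\Omega$, whose gradients are understood almost everywhere. Two datasets are neighbours if one arises from the other by inserting a record.

For $\alpha>1$ let $D_\alpha(Q\|P)=(\alpha-1)^{-1}\log\mathbb E_P[(dQ/dP)^\alpha]$, and write $\mathrm{KL}$ for relative entropy. The mechanism is $(\alpha,\varepsilon)$-RDP if $D_\alpha(P_{\mathbf D'}\|P_{\mathbf D})\le\varepsilon$ for all ordered pairs of neighbours. For $F\ge0$ set $\mathrm{Ent}_\pi F=\mathbb E_\pi[F\log F]-\mathbb E_\pi F\log\mathbb E_\pi F$.

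**Definition 2.1.** We call $(P,Q)$ an *insertion pair* if $P$ has a positive log-concave density on $\Omega$ and $dQ/dP\propto e^{-\ell}$ for a convex $\ell:\Omega\to\mathbb R$. We call $(P,Q)$ a *deletion pair* if $(Q,P)$ is an insertion pair.

The order-$\alpha$ escort $R=Q_{\alpha|P}$ is defined by $dR/dP\propto(dQ/dP)^\alpha$. With $w:=\alpha\ell$, we have $dR/dP\propto e^{-w}$ for insertion and $dR/dP\propto e^{w}$ for deletion. Thus the escort of an insertion is the output distribution when the new record is counted $\alpha$ times. Throughout we assume that $R$ exists and that
$$\mathbb E_R\big[|X|^2+(1+|X|)\,|\nabla w(X)|\big]<\infty ,$$
so that the quantities below are defined.

**The KSD.** The scores of $P$ and $R$ differ by $\pm\nabla w$. For a matrix-valued kernel $K$ we use the score-difference form
$$\mathrm{KSD}_K(P,R)^2=\mathbb E_{X,Y\sim R}\big[\nabla w(X)^\top K(X,Y)\nabla w(Y)\big],$$
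with $X,Y$ independent. It agrees with the Langevin KSD whenever integration by parts is valid (Wirth et al., 2026, Appendix A). A kernel has *rank at most $r$* if $K(x,y)=\sum_{i=1}^r\phi_i(x)\phi_i(y)^\top$ for vector fields $\phi_i$. In that case
$$\mathrm{KSD}_K(P,R)^2=\sum_{i=1}^r\big(\mathbb E_R\langle\phi_i,\nabla w\rangle\big)^2. \tag{1}$$

## 3 The affine kernel and Rényi divergence

Let $m$ and $\Sigma$ be the mean and covariance of $R$. The *affine kernel* is
$$K_R(x,y)=\Sigma+(x-m)(y-m)^\top .$$
It has rank $d+1$: it adds the dilation field $x-m$ to the constant covariance-matched kernel of Wirth et al. (2026). Put
$$\kappa=\mathrm{KSD}_{K_R}(P,R),\qquad b=\mathbb E_R\nabla w,\qquad \tau=(b^\top\Sigma b)^{1/2},\qquad h=\mathbb E_R\langle X-m,\nabla w(X)\rangle .$$
We call $\tau$ the translation statistic and $h$ the dilation statistic. Proofs for this section are in Appendices A and B.1.

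**Proposition 3.1 (Escort KSD).** *We have $\kappa^2=\tau^2+h^2$. Moreover $w=L+u+\text{const}$, where $L(x)=\langle b,x-m\rangle$ and $u$ is convex with*
$$u\ge0,\qquad \mathbb E_R u=h,\qquad \mathbb E_R\langle X-y,\nabla u(X)\rangle=h\quad\text{for every }y\in\mathbb R^d. \tag{2}$$

In particular $h\ge0$, with equality only for affine losses. The linear part has $\mathbb E_RL=0$ and $\mathrm{Var}_RL=\tau^2$.

**Proposition 3.2 (Rényi divergence).** *Let $\gamma=1-1/\alpha$ and $\Lambda(t)=\log\mathbb E_Re^{\pm t(L+u)}$, with the upper sign for insertion and the lower sign for deletion. Then*
$$D_\alpha(Q\|P)=\Lambda(1)-\frac{\Lambda(\gamma)}{\gamma}\le\Lambda(1)\mp h=\mathrm{KL}(R\|P). \tag{3}$$

For insertion, (3) involves an exponential moment of $u$, while (2) supplies only first moments. A steep loss could remove much of the mass of $P$ from a region that the escort hardly visits. The next inequality limits how much mass can be removed in this way.

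**Theorem 3.3 (Entropy inequality).** *Let $\pi$ have a positive log-concave density on a bounded open convex set $\Omega$. Let $u:\Omega\to\mathbb R$ be convex and let $\Phi\in C^1(\mathbb R)$ be nondecreasing. Suppose that $F=\Phi(u)\ge0$ and that $F,|\nabla F|\in L^1(\pi)$. Then there is $y\in\overline\Omega$ such that*
$$\mathrm{Ent}_\pi F\le\mathbb E_\pi\langle X-y,\nabla F(X)\rangle .$$

**Remark 3.4 (Related inequalities).** Tsuji (2023) deduced from the dilation inequality of Nazarov et al. (2002) that $\mathrm{Ent}_\pi F\le2\,\mathbb E_\pi\langle X,\nabla F\rangle$ for *even* quasi-convex $F$. Losses are rarely even. Theorem 3.3 needs no symmetry, at the price of an unknown centre $y$. By (2), the dilation statistic of $u$ is the same about every centre, so we never need to locate $y$.

The proof uses the above-tangent method of Cordero-Erausquin (2002), which Chewi et al. (2020) applied to perturbations by exp-concave barriers. We run it along a generalised geodesic in the sense of Ambrosio et al. (2008). The step that produces the centre is to take the law of $\nabla u$ as the base of that geodesic.

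Define
$$\theta(s)=(e^s-1)\log\frac1{1-e^{-s}}=1-\sum_{k\ge1}\frac{e^{-ks}}{k(k+1)},\qquad \Psi(h)=\theta^{-1}\big(h+\theta(h)\big)-h .$$
The series shows that $\theta$ is an increasing concave bijection from $[0,\infty]$ to $[0,1]$. Since $\theta(0.43)<0.57$, the function $\Psi$ is finite on $[0,0.43]$. It is increasing, and
$$\Psi(h)\le\min\Big\{\frac{3h}4,\ \frac{h}{\log(1/(2h))-1}\Big\}\qquad\text{for }0<h\le\tfrac1{10}. \tag{4}$$

**Theorem 3.5 (Approximation by a linear tilt).** *Let $(P,Q)$ be an insertion pair, let $\alpha\ge1$, and suppose that $h\le0.43$. Then $M:=\mathbb E_Re^u\le e^{h+\Psi(h)}$. Hence $\pi:=M^{-1}e^uR\propto e^{-\langle b,x\rangle}P$ is a probability measure, and*
$$R\le e^{h+\Psi(h)}\,\pi,\qquad \mathrm{KL}(R\|\pi)\le\Psi(h).$$

Thus a small value of $h$ places the escort close, in max-divergence, to the natural exponential family generated by $P$.

## 4 The affine KSD as privacy certificate

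We treat the two orders of a neighbouring pair separately. Proofs are in Appendices B.2 and B.3.

### 4.1 Inserting a record

**Theorem 4.1.** *For every insertion pair with $\kappa\le1/10$,*
$$D_\alpha(Q\|P)\le\mathrm{KL}(R\|P)\le\Psi(\kappa)+9\kappa^{3/2}\le4\kappa, \tag{5}$$
*and also*
$$D_\alpha(Q\|P)\le\frac{\tau^2}{2\alpha(1-\tau)^2}+2h^{1-9\tau}. \tag{6}$$

For the Gaussian mechanism, $h=0$ and $D_\alpha(Q\|P)=\tau^2/(2\alpha)$. So the leading constant of the first term in (6) is exact.

**Example 4.2 (Least squares).** Let $P$ be Gaussian and $\ell(x)=\frac12(a^\top x-y)^2$. Then $h=\alpha\,a^\top\Sigma a$ is the total leverage of the $\alpha$ copies of the record, and $\tau^2=\alpha h\,(a^\top m-y)^2$. The two statistics thus reduce to leverage and residual, as in the analysis of Wang (2019).

### 4.2 Deleting a record

**Theorem 4.3.** *For every deletion pair with $s:=e^{h/2}\tau<1$,*
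$$D_\alpha(Q\|P)\le\frac{s^2}{2\alpha(1-s)^2}+\frac h{\alpha-1}. \tag{7}$$
*If $\kappa\le1/10$, then also $D_\alpha(Q\|P)\le\kappa+\kappa^{3/2}$.*

Together the two theorems answer our question.

**Corollary 4.4.** *Consider an exponential mechanism with convex losses, in any dimension. If $\kappa\le\varepsilon\le1/10$ for all ordered pairs of neighbours, then the mechanism is $(\alpha,4\varepsilon)$-RDP.*

**Remark 4.5 (Kernel choice).** The kernel $K_R$ depends on the escort through $m$ and $\Sigma$. If $\Omega\subseteq\{|x|\le\rho\}$, Corollary 4.4 also holds for the public kernel $2\rho^2I_d+2xy^\top$, which has rank $d+1$ and depends on neither $P$ nor $Q$. Indeed, with $h_0=\mathbb E_R\langle X,\nabla w\rangle$,
$$\kappa^2=\mathbb E_{Y\sim R}\big(h_0-\langle b,Y\rangle\big)^2\le2h_0^2+2\rho^2|b|^2 ,$$
and the right-hand side is the squared KSD of the public kernel.

### 4.3 Optimality

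Let $\omega_\alpha^{\rm ins}(\varepsilon)$ be the supremum of $D_\alpha(Q\|P)$ over all dimensions and all insertion pairs with $\kappa\le\varepsilon$. Define $\omega_\alpha^{\rm del}(\varepsilon)$ likewise. These are the best certificates that can be based on $\kappa$.

**Theorem 4.6.** *For every fixed $\alpha>1$, as $\varepsilon\to0$,*
$$\omega_\alpha^{\rm ins}(\varepsilon)\sim\frac{\varepsilon}{\log(1/\varepsilon)},\qquad \omega_\alpha^{\rm del}(\varepsilon)\sim\frac{\varepsilon}{\alpha\log(1/\varepsilon)} .$$
*Both lower bounds hold already for $d=1$. Moreover $\omega_\alpha^{\rm ins}(\varepsilon)\ge\theta^{-1}(\varepsilon)$ for $0<\varepsilon\le1$, so that $\omega_\alpha^{\rm ins}(1)=\infty$.*

Consequently, a bound $D_\alpha\le C\kappa^2$, as in the parametric case, cannot hold for general convex losses. Some upper limit on $\kappa$ is also necessary.

**Proposition 4.7 (Minimal rank).** *Let $P$ have a positive log-concave density on a bounded $\Omega$. Let $K$ have rank at most $r$, with $\phi_i\in L^1(P)$; it may depend on $P$ and $\alpha$.*

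1. *If $r\le d$, there is an insertion pair $(P,Q)$ with $\mathrm{KSD}_K(P,Q_{\alpha|P})=0$ and $D_\alpha(Q\|P)>0$.*
2. *If $P$ is strongly log-concave, then for any finite $r$ there is a log-concave $Q$ with the same two properties.*

By part 1, the public kernel of Remark 4.5 has the smallest possible rank. By part 2, no kernel of finite rank certifies the *replacement* of a record in one step. A replacement can instead be split into a deletion and an insertion, using the weak triangle inequality of Mironov (2017).

## 5 Regularised and task-aware certificates

A strongly convex regulariser removes the restriction on the translation statistic. For insertion, one evaluation then covers all orders $\alpha$. Write $b_1,h_1,\pi_1$ for the objects of Section 3 at $\alpha=1$, that is, with $R=Q$ and $w=\ell$. Proofs are in Appendix B.4.

**Theorem 5.1.** *Let $P$ have density $e^{-V}$, where $V(x)-\mu|x|^2/2$ is convex and $\mu>0$. For every deletion pair,*
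$$D_\alpha(Q\|P)\le\frac{|b|^2}{2\alpha\mu}+\frac h{\alpha-1}.$$
*For every insertion pair with $h_1\le0.43$ and every $\alpha>1$,*
$$D_\alpha(Q\|P)\le\frac{\alpha|b_1|^2}{2\mu}+\frac{\alpha}{\alpha-1}\big(h_1+\Psi(h_1)\big).$$

For affine losses the second terms vanish, and both bounds reduce to the quartic-family certificate of Wirth et al. (2026, Section 4.3). The first terms have the form of the bound of Gopi et al. (2022), with the norm of a mean gradient in place of the Lipschitz constant.

**Theorem 5.2 (Task-aware release).** *For every insertion pair with $h_1\le0.43$ and every measurable map $T$,*
$$D_\alpha(T_\#Q\|T_\#P)\le D_\alpha(T_\#\pi_1\|T_\#P)+\frac{\alpha}{\alpha-1}\big(h_1+\Psi(h_1)\big).$$
*If $P=\mathcal N(m_0,\Sigma_0)$ and $T=U^\top$, where $U$ has orthonormal columns, then the first term on the right equals $\frac\alpha2b_1^\top Ab_1$ with $A=\Sigma_0U(U^\top\Sigma_0U)^{-1}U^\top\Sigma_0$.*

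The matrix $A$ is the task-aware matrix of Wirth et al. (2026, Section 5.3). Here $Q$ need not be Gaussian.

## 6 Conclusion

Translations detect the linear part of a convex loss, and one dilation controls the remainder. This gives an RDP certificate of minimal rank whose quality does not deteriorate with the dimension. We have determined the optimal certificate only asymptotically. In particular, the condition $h\le0.43$ in Theorem 3.5 cannot be relaxed beyond $h<1$, by the example proving Theorem 4.6, and we do not know whether a dimension-free bound holds in between. We have also not studied the error made when $\kappa$ is estimated from samples.

## A The entropy inequality

We use two facts about compactly supported probability densities $\varrho$ and $p$ on $\mathbb R^d$. First, the gradient $S$ of some convex function pushes $\varrho$ forward to $p$ (Brenier, 1991). Second, every such $S$ satisfies
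$$\varrho(z)=p(S(z))\det DS(z)\qquad\text{for }\varrho\text{-almost every }z, \tag{8}$$
where $DS$ is the Alexandrov Hessian of the convex function (McCann, 1997, Section 4).

**Proof of Theorem 3.3.** We first treat a regular case. Let $C\subset\Omega$ be compact and convex with nonempty interior, and replace $\pi$ by $\pi(\cdot\mid C)$, whose density we also call $\pi$. Suppose that $u$ is smooth with positive definite Hessian near $C$, and that $F>0$ on $C$. By homogeneity we may take $\mathbb E_\pi F=1$.

*Step 1: a coupling.* Let $X$ have density $p_0=F\pi$ and set $Z=\nabla u(X)$. Since $\nabla u$ is a diffeomorphism near $C$, the vector $Z$ has a compactly supported density $\varrho$. We have $X=S_0(Z)$, where $S_0$ is the gradient of the convex function $z\mapsto\max_{x\in C}\{\langle x,z\rangle-u(x)\}$.

Let $S_1=\nabla\varphi$, with $\varphi$ convex, push $\varrho$ forward to $\pi$, and set $Y=S_1(Z)$. Replacing $\varphi$ by $z\mapsto\sup_{x\in C}\{\langle x,z\rangle-\varphi^*(x)\}$, we may assume that $\varphi$ is finite on $\mathbb R^d$ with all subgradients in $C$. Choose $y\in\partial\varphi(0)$. Monotonicity of $\partial\varphi$ gives
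$$\langle\nabla u(X),Y-y\rangle=\langle Z-0,\,S_1(Z)-y\rangle\ge0\quad\text{almost surely}. \tag{9}$$

*Step 2: interpolation.* For $0<t<1$ let $S_t=(1-t)S_0+tS_1$ and $X_t=S_t(Z)=(1-t)X+tY\in C$. The map $S_t$ is the gradient of a convex function.

Since $\nabla^2u$ is bounded on $C$, the map $S_0$ is strongly monotone on $\nabla u(C)$, and hence so is $S_t$. The inverse of $S_t$ on this set is therefore Lipschitz, so $X_t$ has a density $p_t$.

Apply (8) to $S_0$, $S_1$ and $S_t$. By concavity of $\log\det$ and log-concavity of $\pi$, almost surely
$$p_t(X_t)\le p_0(X)^{1-t}\pi(Y)^t\le F(X)^{1-t}\pi(X_t).$$
It follows that
$$\mathbb E\big[F(X_t)F(X)^{t-1}\big]\le\mathbb E\Big[\frac{F(X_t)\pi(X_t)}{p_t(X_t)}\Big]\le\int F\,d\pi=1 .$$

*Step 3: differentiation.* The left-hand side equals $1$ at $t=0$. As $F$ is positive and $C^1$ on the compact set $C$, we may differentiate there under the expectation. This gives
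$$\mathrm{Ent}_\pi F=\mathbb E\log F(X)\le\mathbb E\langle\nabla\log F(X),X-Y\rangle .$$
The vector $\nabla\log F$ is a nonnegative multiple of $\nabla u$. By (9), the right-hand side is thus at most
$$\mathbb E\langle\nabla\log F(X),X-y\rangle=\int\langle x-y,\nabla F\rangle\,d\pi .$$

*Step 4: approximation.* In the general case, apply the above to $\Phi+\eta$ and $u_\epsilon+\epsilon|x|^2$, where $\eta>0$ and $u_\epsilon$ is a mollification of $u$. As $\epsilon\to0$, these convex functions converge to $u$ uniformly on $C$, and their gradients converge boundedly and almost everywhere. Let $\epsilon\to0$, then $\eta\to0$, and then $C\uparrow\Omega$. At each stage pass to a subsequence along which the centres converge in the compact set $\overline\Omega$. In the last limit, use monotone convergence for $F\log F+1/e\ge0$ and dominated convergence for the other terms. ∎

## B Remaining proofs

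### B.1 Proofs for Section 3

**Proof of Proposition 3.1.** The formula for $\kappa$ follows from (1). Fix $x_0\in\Omega$. The function $w$ lies above an affine function and below $w(x_0)+\langle\nabla w(x),x-x_0\rangle$, so $w\in L^1(R)$. Define
$$u(x)=\mathbb E_R\big[w(x)-w(X)-\langle\nabla w(X),x-X\rangle\big]=w(x)-\mathbb E_Rw-L(x)+h .$$
The first expression is nonnegative by convexity. The second shows that $u$ is convex, that $\mathbb E_Ru=h$, and that $\nabla u=\nabla w-b$ has mean zero. This gives (2). ∎

**Proof of Proposition 3.2.** With $W=\pm(L+u)$ we have $dP/dR=e^{W-\Lambda(1)}$ and $dQ/dR=e^{\gamma W-\Lambda(\gamma)}$. Since $\alpha\gamma=\alpha-1$,
$$\Big(\frac{dQ}{dR}\Big)^\alpha\Big(\frac{dP}{dR}\Big)^{1-\alpha}=e^{(\alpha-1)\Lambda(1)-\alpha\Lambda(\gamma)},$$
which gives the first equality. Jensen's inequality gives $\Lambda(\gamma)/\gamma\ge\mathbb E_RW=\pm h$. Finally, $\mathrm{KL}(R\|P)=\Lambda(1)-\mathbb E_RW$. ∎

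**Proof of (4).** The function $\Psi$ is determined by $\int_h^{h+\Psi(h)}\theta'(s)\,ds=h$. As $\theta'$ is positive and decreasing, $\Psi$ is increasing.

The ratio $(\theta(7h/4)-\theta(h))/h=\int_1^{7/4}\theta'(th)\,dt$ decreases in $h$. It exceeds $1$ at $h=0.1$, because $\theta(0.175)>0.349$ and $\theta(0.1)<0.248$. Hence $\Psi(h)\le3h/4$ for $h\le0.1$. It follows that $\Psi(h)\le h/\theta'(2h)$, and
$$\theta'(s)=e^s\log\frac1{1-e^{-s}}-1\ge\log\frac1s-1 .\qquad∎$$

**Proof of Theorem 3.5.** Let $\Omega_n=\Omega\cap\{|x|<n\}$. For any points $y_n\in\overline{\Omega_n}$, the last identity in (2) gives
$$\Big|\int_{\Omega_n}\langle x-y_n,\nabla u\rangle\,dR-h\Big|\le2\int_{|x|\ge n}|x|\,|\nabla u|\,dR\longrightarrow0 . \tag{10}$$

The measure $e^uR$ is a multiple of $e^{-\langle b,x\rangle}P$. It is therefore log-concave and has finite mass $M_n$ on $\Omega_n$, with $M_n\uparrow M\in[1,\infty]$. Let $\pi_n$ be its normalised restriction to $\Omega_n$, and let $F=1-e^{-u}$. Put $r_n=R(\Omega_n)$ and $s_n=\log(M_n/r_n)$.

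We have $-F\log F=e^{-u}\theta(u)$ and $\mathbb E_{\pi_n}F=1-e^{-s_n}$. So Theorem 3.3 gives, for some $y_n\in\overline{\Omega_n}$,
$$r_n\theta(s_n)-\int_{\Omega_n}\theta(u)\,dR=M_n\,\mathrm{Ent}_{\pi_n}F\le\int_{\Omega_n}\langle x-y_n,\nabla u\rangle\,dR .$$
Let $n\to\infty$. By (10) and concavity of $\theta$,
$$\theta(\log M)\le h+\mathbb E_R\theta(u)\le h+\theta(h)<1=\theta(\infty).$$
Thus $M$ is finite and $\log M\le h+\Psi(h)$. Finally, $dR/d\pi=Me^{-u}\le M$ and $\mathrm{KL}(R\|\pi)=\log M-h$. ∎

### B.2 Proofs for Subsections 4.1 and 4.2

Linear images of log-concave laws are log-concave. A real log-concave variable with variance $\sigma^2>0$ has density at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5(a)). Its third central moment is at most $2\sigma^3$ (Bubeck and Eldan, 2015, Lemma 2).

**Lemma B.1.** *Let $\xi$ be a real random variable and $\Gamma(t)=\log\mathbb Ee^{t\xi}$.*

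1. *If $\Gamma$ is finite on $[0,t_1]$ with $\Gamma''\le c$, and $0<t_0<t_1$, then $\Gamma(t_1)/t_1-\Gamma(t_0)/t_0\le c(t_1-t_0)/2$.*
2. *If $\xi$ is log-concave with variance at most $s^2<1$, then $\Gamma''(t)\le s^2/(1-ts)^2$ on $[0,1]$, and*
$$\Gamma(1)-\mathbb E\xi\le-s-\log(1-s)\le\frac{s^2}{2(1-s)} .$$

*Proof.* For part 1, the function $\Gamma(t)-ct^2/2$ is concave and vanishes at $0$, so its ratio to $t$ is nonincreasing.

For part 2 we may assume that $\xi$ is not constant. Its exponential tilts are log-concave, so $\Gamma'''\le2(\Gamma'')^{3/2}$ wherever $\Gamma$ is finite. Integrating gives $\Gamma''(t)^{-1/2}\ge1/s-t$ for such $t\ge0$.

The set of $t\in[0,1]$ where $\Gamma$ is finite is relatively open, since log-concave laws have exponential tails. It is closed by the bound just obtained and Fatou's lemma. So it is all of $[0,1]$. Integrating twice more gives the bound on $\Gamma(1)$. ∎

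We record two elementary estimates. If $\nu\le c\,\nu'$ are probability measures, then $\mathrm{Var}_{\nu'}(d\nu/d\nu')\le c-1$, so Cauchy–Schwarz gives
$$|\mathbb E_\nu L-\mathbb E_{\nu'}L|\le\sqrt{(c-1)\,\mathrm{Var}_{\nu'}L}. \tag{11}$$
Also, maximising under the constraint $\tau^2+h^2=\kappa^2$ gives
$$\tau\sqrt h\le0.63\,\kappa^{3/2}. \tag{12}$$

**Proof of Theorem 4.1.** By Theorem 3.5 and (4), we have $R\le M\pi$ with $M\le e^{7h/4}\le1+2h\le1.2$.

Let $\sigma^2=\mathrm{Var}_\pi L$. If $b\ne0$, the density of $L$ under $R$ is at most $M/\sigma$. A variable with density at most $c$ has variance at least $1/(12c^2)$. Together with (11), this gives
$$\sigma\le\sqrt{12}\,M\tau\le4.2\,\tau\le0.42,\qquad|\mathbb E_\pi L|\le\sigma\sqrt{2h}. \tag{13}$$
If $b=0$, then $L=0$ and (13) is trivial.

Now $\Lambda(1)=\log M+\log\mathbb E_\pi e^L$. By (3), (13) and Lemma B.1,
$$\mathrm{KL}(R\|P)\le\Psi(h)+\sigma\sqrt{2h}+\frac{\sigma^2}{2(1-\sigma)}\le\Psi(h)+6\tau\sqrt h+16\tau^2 .$$
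By (12) and $\kappa\le0.1$, this is at most $\Psi(\kappa)+9\kappa^{3/2}$, which is at most $4\kappa$ by (4). This proves (5).

For (6), let $\Gamma(t)=\log\mathbb E_Re^{tL}$ and $\nu=(e^u-1)R$. As $u\ge0$, we have $\Lambda(\gamma)\ge\Gamma(\gamma)$. As $\mathbb E_Re^L\ge1$, we have $\Lambda(1)\le\Gamma(1)+\int e^L\,d\nu$. The escort of an insertion is log-concave, so (3) and Lemma B.1 give
$$D_\alpha(Q\|P)\le\frac{\tau^2}{2\alpha(1-\tau)^2}+\int e^L\,d\nu .$$

The measure $\nu$ has mass $M-1\le2h$, which settles the case $\tau=0$. Otherwise let $k=1/(9\tau)>1$. By (13), under $\pi$ the variable $kL$ has standard deviation at most $1/2$ and mean at most $0.23$. Since $\nu\le M\pi$, Lemma B.1 gives
$$\int e^{kL}\,d\nu\le1.2\exp\big(0.23-\tfrac12+\log2\big)<2 .$$
Hölder's inequality yields $\int e^L\,d\nu\le(2h)^{1-9\tau}\,2^{9\tau}=2h^{1-9\tau}$. ∎

**Proof of Theorem 4.3.** For $0<t\le1$ let $N_t=\mathbb E_Re^{-tu}$ and $\nu_t=N_t^{-1}e^{-tu}R$. By (2) and Jensen's inequality, $e^{-th}\le N_t\le1$, and so $\nu_t\le e^hR$. The measure $\nu_1\propto e^LP$ is log-concave, and $\mathrm{Var}_{\nu_1}L\le e^h\,\mathbb E_RL^2=s^2$.

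Let $\Gamma(t)=\log\mathbb E_{\nu_1}e^{-tL}$. Then $\Lambda(1)=\log N_1+\Gamma(1)$. Since $e^{-\gamma u}\ge e^{-u}$, we also have $\Lambda(\gamma)\ge\log N_1+\Gamma(\gamma)$. By (3),
$$D_\alpha(Q\|P)\le\frac h{\alpha-1}+\Gamma(1)-\frac{\Gamma(\gamma)}\gamma , \tag{14}$$
and Lemma B.1 gives (7).

Now let $\kappa\le0.1$. By (11) and (12),
$$|\mathbb E_{\nu_t}L|\le\tau\sqrt{e^h-1}\le0.65\,\kappa^{3/2}. \tag{15}$$
Also $s^2/(2(1-s))\le0.62\,\tau^2\le0.2\,\kappa^{3/2}$. Lemma B.1 therefore gives
$$\Lambda(1)\le\log N_1+\kappa^{3/2}. \tag{16}$$
By (3), $D_\alpha(Q\|P)\le\Lambda(1)+h\le\kappa+\kappa^{3/2}$. ∎

### B.3 Proofs for Subsection 4.3

**Proof of Theorem 4.6.** *Upper bounds.* For insertion, combine (4) and (5).

For deletion, let $\kappa\le\varepsilon\le0.1$ and keep the notation of the previous proof. Jensen's inequality and (15) give $\Lambda(\gamma)\ge\log N_\gamma-\gamma\varepsilon^{3/2}$. Since $1-N_\gamma\le\gamma h\le0.1$, we have $-\log N_\gamma\le(1-N_\gamma)+(\gamma h)^2$. Together with (3), (16) and $\log N_1\le N_1-1$, this yields
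$$D_\alpha(Q\|P)\le\mathbb E_R\chi(u)+\varepsilon^2+2\varepsilon^{3/2},\qquad \chi(v):=\frac{1-e^{-\gamma v}}\gamma-(1-e^{-v}).$$
For $v\ge0$ we have both $\chi(v)\le v^2/2$ and $\chi(v)\le(1-e^{-\gamma v})/(\alpha-1)$. Put $v_0=(\log(1/\varepsilon))^{-2}$. The first bound gives $\mathbb E_R[\chi(u);\,u\le v_0]\le v_0\varepsilon/2$.

For the remaining part, note that $\nu_\gamma\propto e^{\gamma L}Q$ is log-concave. Let $\pi_n$ be its normalised restriction to $\Omega_n$, and let $F=e^{\gamma u}-1$. The means $f_n=\mathbb E_{\pi_n}F$ converge to $1/N_\gamma-1<2\gamma\varepsilon$. So for large $n$ we have $F/f_n\ge v_0/(2\varepsilon)$ on $\Omega_n\cap\{u>v_0\}$.

The entropy is the mean of the nonnegative function $F\log(F/f_n)-F+f_n$. Hence
$$\mathrm{Ent}_{\pi_n}F\ge\Big(\log\frac{v_0}{2\varepsilon}-1\Big)\,\mathbb E_{\pi_n}[F;\,u>v_0].$$
Apply Theorem 3.3, multiply by $\int_{\Omega_n}e^{-\gamma u}\,dR$, and let $n\to\infty$ using (10). We obtain
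$$\Big(\log\frac{v_0}{2\varepsilon}-1\Big)\,\mathbb E_R[1-e^{-\gamma u};\,u>v_0]\le\gamma\varepsilon .$$
As $\gamma/(\alpha-1)=1/\alpha$, it follows that $D_\alpha(Q\|P)\le(1+o(1))\,\varepsilon/(\alpha\log(1/\varepsilon))$, uniformly over the pairs.

*Lower bounds.* Let $\lambda$ have density $\frac12e^{-|x|}$ on $\mathbb R$, and let $\psi(x)=(|x|-t)_+$ with $t>0$. For $a<1$ let $R_a\propto e^{a\psi}\lambda$. Direct integration gives
$$J(a):=\mathbb E_\lambda e^{a\psi}=1+\frac{ae^{-t}}{1-a},\qquad \mathbb E_{R_a}[X\psi'(X)]=\frac{e^{-t}}{J(a)}\Big(\frac t{1-a}+\frac1{(1-a)^2}\Big).$$
In both examples below, symmetry gives $m=b=0$, so $\kappa=h$.

For insertion take $P=\lambda$ and $w=c\psi$, so that $R=R_{-c}$. As $c\to\infty$,
$$D_\alpha(Q\|P)=\frac{\log J(-c)-\alpha\log J(-c/\alpha)}{\alpha-1}\to v:=\log\frac1{1-e^{-t}},\qquad h\to\frac{te^{-t}}{1-e^{-t}}=\theta(v).$$
Every $v>0$ occurs for some $t$. Thus $\omega_\alpha^{\rm ins}(\varepsilon)\ge v$ whenever $\theta(v)<\varepsilon$, which gives $\omega_\alpha^{\rm ins}(\varepsilon)\ge\theta^{-1}(\varepsilon)$. Since $\theta(v)\sim v\log(1/v)$ as $v\to0$, we have $\theta^{-1}(\varepsilon)\sim\varepsilon/\log(1/\varepsilon)$.

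For deletion take $Q=\lambda$ and $\ell=c\psi/(\alpha-1)$ with $0<c<1$, so that $R=R_c$. As $t\to\infty$,
$$D_\alpha(Q\|P)=\frac{\log J(c)}{\alpha-1}+\log J\Big(\frac{-c}{\alpha-1}\Big)\sim\frac{\alpha c^2e^{-t}}{(\alpha-1)(1-c)(\alpha-1+c)},\qquad h\sim\frac{\alpha c\,te^{-t}}{(\alpha-1)(1-c)} .$$
Hence $D_\alpha(Q\|P)\log(1/h)/h\to c/(\alpha-1+c)$. By continuity in $t$, every small positive value of $h$ occurs. Letting $c\uparrow1$ gives the constant $1/\alpha$. ∎

**Proof of Proposition 4.7.** Let $f$ be a nonconstant polynomial with $|f|\le1/2$ on $\Omega$, and define $Q$ by $dQ/dP\propto(1+f)^{1/\alpha}$. Then $Q\neq P$, so $D_\alpha(Q\|P)>0$. The escort is proportional to $(1+f)P$, and $w=-\log(1+f)$. By (1), the KSD vanishes exactly when
$$\mathbb E_P\langle\phi_i,\nabla f\rangle=0,\qquad i=1,\dots,r .$$
These are $r$ homogeneous linear equations in $f$.

For part 1, they have a nonzero solution in the $(d+1)$-dimensional space of functions $f(x)=\langle v,x\rangle-t|x|^2$. After a change of sign and a rescaling, $t\ge0$ and $|f|\le1/2$. Then $1+f$ is positive and concave, so $\ell=w/\alpha$ is convex.

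For part 2, choose a nonzero solution in any $(r+1)$-dimensional space of polynomials without constant term. Rescale it until $|f|\le1/2$ and the Hessian of $w/\alpha$ is smaller in norm than the strong convexity constant of $P$. Then $Q$ is log-concave. ∎

### B.4 Proofs for Section 5

**Proof of Theorem 5.2.** Theorem 3.5 at $\alpha=1$ gives $Q\le M_1\pi_1$ with $M_1=e^{h_1+\Psi(h_1)}$. This inequality is preserved by $T_\#$. Raising the densities relative to $T_\#P$ to the power $\alpha$ and integrating proves the bound. For Gaussian $P$ we have $\pi_1=\mathcal N(m_0-\Sigma_0b_1,\Sigma_0)$, and the last claim is the formula for the Rényi divergence between Gaussians with equal covariance. ∎

**Proof of Theorem 5.1.** Every linear tilt of $P$ is $\mu$-strongly log-concave, so its covariance is at most $I_d/\mu$ (Brascamp and Lieb, 1976).

For deletion, this gives $\Gamma''\le|b|^2/\mu$ in (14), and Lemma B.1 proves the claim.

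For insertion, let $\Gamma(t)=\log\mathbb E_Pe^{-t\langle b_1,X\rangle}$, so that $\Gamma''\le|b_1|^2/\mu$. By Lemma B.1,
$$D_\alpha(\pi_1\|P)=\frac{\Gamma(\alpha)-\alpha\Gamma(1)}{\alpha-1}\le\frac{\alpha|b_1|^2}{2\mu}.$$
Now apply Theorem 5.2 with $T$ the identity. ∎
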